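# How Many Labels Does Imputation Cost? Sharp Exponents for Correcting Sparse Mixtures of Experts from Their Readouts

Claude

*Autonomous unpublished manuscript*

## Abstract

A frozen mixture of $K$ experts can be recalibrated with $2K$ coefficients. The recent ATF-kNN method estimates them by imputing residuals from nearest neighbors in the standardized readout space and regressing on the same readout. We ask how many labels the imputation step needs when each input uses at most $s$ experts, and we determine the answer up to constants for every fixed $s\ge2$. If no expert serves more than a fraction $p$ of the inputs, the worst-case label complexity with unlimited unlabeled data is $K^{2s-2}p^{s-2}$. This ranges from $K^s$ under load balance to $K^{2s-2}$ with a shared expert. Removing the standardization lowers it to $K^s$ for all loads, and no label-blind averaging imputer does better. For a well-conditioned teacher that is already correct, the noise added by the correction has worst-case order $K^{\lceil s/2\rceil+1}/n$. This last result rests on a sharp version of Stone's cone lemma for block-sparse vectors.

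## 1 Introduction

Post-hoc correction is attractive when a pretrained model must serve a new population and labels are expensive. Its usual justification is a parameter count: a correction with few coefficients should need few labels. For a mixture-of-experts (MoE) teacher, Anonymous (2027) proposes such a correction, ATF-kNN, with an offset and a gain for each expert. The method copies labeled residuals to unlabeled inputs by $k$-nearest-neighbor (kNN) averaging, and then fits the coefficients to the completed sample.

The experiments in that paper use at most five experts. Its risk certificate has a parametric term and an imputation term, and the dependence of the second on $K$ is left inside geometric constants. Large MoEs, however, have many experts and activate only a few per input (Shazeer et al., 2017). Their readouts lie on a union of about $K^s$ low-dimensional pieces, and standardization stretches each piece according to how often its experts are used. Does the imputed correction pay for the $2K$ coefficients, for the $K^s$ routes, or for something else?

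Lower bounds for kNN regression do not settle this. The final regression projects the imputed values onto a small space, and it can remove most of their error. We therefore analyze imputation and projection together.

Our contributions are:

1. We determine the label complexity of the imputed correction as a function of the expert count, the routing width, and the largest expert load (Theorem 1). For $s\ge3$ it can exceed the number of routes by a factor $K^{s-2}$.
2. We show that $K^s$ is the optimal order among label-blind averaging imputers, and that kNN on the unscaled readout attains it (Theorem 2). Under uniform routing, each further factor of $K$ in labels recovers exactly another $1/s$ of the residual (Proposition 4).
3. We determine the worst-case damage to a correct teacher (Theorem 3). The upper bound uses a new cone lemma, and a Reed–Solomon routing pattern matches it.

## 2 Related Work

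**Correction and estimation of MoEs.** The readout space and the estimator are due to Anonymous (2027), who proves upper bounds only. Ghosh et al. (2026) obtain estimation rates for dense and sparse MoEs whose leading term is linear in $K$. The larger exponents found here are a cost of imputation: on the teachers used in Theorems 1 and 2, the labeled-only fit succeeds once $n\gg K\log K$.

**Matching and imputation.** Averages of kNN imputations can have variance of order $1/n$ even for fixed $k$ (Abadie & Imbens, 2006). The closest recent analyses are Viel et al. (2025) and Viel (2026), which give rates in $n$ with constants depending on the distribution and its dimension. We seek the sharp dependence on dimension, uniformly over sparse distributions. Attenuation of coefficients on unmatched covariates is known as match bias (Hirsch & Schumacher, 2004), and it is the mechanism behind Propositions 4 and 5. Zavatone-Veth & Pehlevan (2024) derive a related attenuation for kernel smoothing on the sphere. Ghorbani et al. (2021) prove a staircase for kernel regression, whose steps are polynomial degrees. Our steps are fractions of one linear function.

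**Cone lemmas and hubs.** Stone (1977) bounds how often a point can be selected as a neighbor by covering space with cones; see Györfi et al. (2026) for a current treatment. Points selected unusually often are called hubs (Radovanović et al., 2010). For $s$-sparse vectors, the ambient cone count is exponential in $K$. Covering each support separately, as in the doubling-dimension bound of Dasgupta & Freund (2008), gives $K^s$. Lemma 7 gives the sharp order $K^{\lfloor s/2\rfloor+1}$ for two-dimensional blocks. Indexing a set by about half of its elements is an idea from cover-free families (Erdős et al., 1982), and our extremal supports are the codes of Kautz & Singleton (1964).

## 3 Methodology

### 3.1 Deployment Setting and Sparse Readout

The teacher is $\hat f=\sum_{\ell=1}^K\pi_\ell\mu_\ell$, where $\pi(x)$ is a probability vector. The *route* of $x$ is $S(x)=\{\ell:\pi_\ell(x)>0\}$, and we assume $|S(x)|\le s$. The *load* of expert $\ell$ is $p_\ell=\mathbb P(\ell\in S(X))$, so $\sum_\ell p_\ell\le s$.

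Let $g(x)=\mathbb E[Y\mid X=x]-\hat f(x)$. We observe $n$ i.i.d. inputs $X_i$ with residuals $R_i=g(X_i)+\zeta_i$. Given $X_i$, the noise $\zeta_i$ has mean zero and variance $\sigma^2\le1$. Norms and inner products of functions are those of $L^2(P_X)$.

The readout is
$$\phi=(\pi_1,\dots,\pi_{K-1},\ \pi_1\mu_1,\dots,\pi_K\mu_K),$$
assumed square integrable. The at most two coordinates belonging to one expert form its *block*. The standardized readout $Z$ divides each coordinate by its population standard deviation, after constant coordinates are deleted. Set
$$\mathcal H_\ell=\operatorname{span}\{\pi_\ell,\pi_\ell\mu_\ell\},\qquad \mathcal H_\phi=\sum_\ell\mathcal H_\ell=\operatorname{span}\{1,\phi\},$$
and let $\Pi$ be the orthogonal projection onto $\mathcal H_\phi$.

### 3.2 The Imputed Correction

**Step 1: Impute.** An *averaging imputer* is a function $\hat r(x)=\sum_i a_i(x)R_i$ with $a_i\ge0$ and $\sum_i a_i=1$. The weights may depend on the teacher, the covariate law, all observed covariates, and independent randomness, but not on labels.

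The *standardized kNN imputer* uses the $k\le n$ labeled points nearest to $x$ in $Z$. Its weights are either uniform or proportional to $(\text{distance}+\epsilon)^{-1}$, with $\epsilon>0$. Ties are broken uniformly and independently for each query, and $a_i(x)$ denotes the weight averaged over this choice. The *unscaled kNN imputer* uses $\phi$ in place of $Z$.

**Step 2: Project.** The correction and its expected risk are
$$\hat g=\Pi\hat r,\qquad \mathcal R=\mathbb E\|\hat g-g\|^2.$$
The uncorrected teacher has risk $\|g\|^2$.

**Remark 1 (Relation to ATF-kNN).** With the standardized imputer, $\hat g$ is the limit of population-scaled ATF-kNN as the unlabeled pool grows, for any fixed ridge penalty and positive unlabeled weight. Anonymous (2027) also uses population scaling in the theory. Proposition 6 treats finite pools.

## 4 Theoretical Analysis

Throughout, $s\ge2$ is fixed. Positive constants $c,C$ depend only on $(s,k)$, and $c_s,C_s$ only on $s$. The expert count $K$ is large enough in terms of $(s,k)$. Statements about kNN cover both weightings unless one is named.

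**Assumption 1 (Bounded, realizable residual).** All $|\mu_\ell|\le1$, and $g=\sum_\ell\pi_\ell(\alpha_\ell+\beta_\ell\mu_\ell)$ with $|\alpha_\ell|,|\beta_\ell|\le1$.

For $2s/K\le p\le1$, let $\mathcal P(p)$ be the class of problems satisfying Assumption 1 with $\max_\ell p_\ell\le p$. On this class the population correction removes the teacher's error completely.

**Theorem 1 (Label complexity).** *Let $N=K^{2s-2}p^{s-2}$. The standardized kNN imputer satisfies*
$$\sup_{\mathcal P(p)}\mathcal R\le C\Big(\frac Nn\Big)^{1/(4s+1)}\quad\text{for all }n\ge k,\qquad\quad \sup_{\mathcal P(p)}\mathcal R\ge c\quad\text{for }k\le n\le cN.$$

Thus order $N$ labels are necessary and sufficient for any sufficiently small fixed risk. For top-2 routing the loads do not affect this order. For wider routing they do, and the next theorem shows that standardization is the cause.

**Theorem 2 (Optimal averaging imputation).**

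*(a) Every averaging imputer has $\sup_{\mathcal P(2s/K)}\mathcal R\ge 1/(4s^3)$ whenever $n\le K^s/(2s^{2s+1})$.*

*(b) The unscaled kNN imputer has $\sup_{\mathcal P(1)}\mathcal R\le C(K^s/n)^{1/(s+1)}$.*

Part (a) covers every neighbor count, nonnegative kernel, and metric learned without labels. The lower bounds in both theorems hold even for $\sigma=0$.

We next isolate the effect of label noise by taking $g=0$. Boundedness is no longer required.

**Assumption 2 (Limited cancellation).** For some $\kappa\in(0,1]$, all $f_\ell\in\mathcal H_\ell$ satisfy $\|\sum_\ell f_\ell\|^2\ge\kappa\sum_\ell\|f_\ell\|^2$.

**Theorem 3 (Damage to a correct teacher).** *Let $g=0$, and use the standardized kNN imputer with uniform weights.*

*(a) Under Assumption 2,*
$$\mathcal R\le\sigma^2\min\Big\{\frac1k,\ \frac{C_sK^{\lceil s/2\rceil+1}}{\kappa n}\Big\}.$$
*If $s=2$ or $s$ is odd, this holds with $\kappa=1$ and without Assumption 2.*

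*(b) For each $n\ge20kK$, some teacher with $|\mu_\ell|\le2$ satisfies Assumption 2 with $\kappa=1/(1000s^2)$ and has*
$$\mathcal R\ge c_s\sigma^2\min\Big\{\frac1k,\ \frac{K^{\lceil s/2\rceil+1}}{n}\Big\}.$$

*For inverse-distance weights, both bounds hold up to factors depending on $k$.*

The value $\sigma^2/k$ bounds the imputer's variance before projection. In the worst case, projection improves on this bound by only a constant factor until $n$ reaches order $kK^{\lceil s/2\rceil+1}$. Table 1 collects the exponents.

**Table 1:** Sharp exponent of $K$ in the number of labels.

| Task | Exponent | $s=2$ | $s=3$ | $s=4$ | $s=8$ |
|---|---|---|---|---|---|
| Leave a correct, well-conditioned teacher intact | $\lceil s/2\rceil+1$ | 2 | 3 | 3 | 5 |
| Correct, with balanced loads or unscaled readout | $s$ | 2 | 3 | 4 | 8 |
| Correct, with arbitrary loads and standardized readout | $2s-2$ | 2 | 4 | 6 | 14 |

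## 5 Controlled Teachers

Two simple teachers supply the lower bounds in Theorems 1 and 2. Their behavior can be computed, so we report no simulations.

**Uniform routing.** The route is a uniformly random $s$-subset of the experts. Active gates equal $1/s$, and the expert outputs are independent uniform signs. For $b\in\{\pm1\}^K$, let $g_b=\sum_\ell b_\ell\pi_\ell\mu_\ell$. All loads equal $s/K$, and $\|g_b\|^2=1/s$.

**Proposition 4 (Staircase).**

*(a) For every averaging imputer and every integer $0\le j<s$, some $b$ satisfies*
$$\sqrt{\mathcal R}/\|g_b\|\ge1-j/s-n(s^2/K)^{j+1}.$$

*(b) Let $1\le j<s$, and let $K\to\infty$ with $n/K^j\to\infty$ and $n/K^{j+1}\to0$. For the standardized kNN imputer, $\mathbb E\|\hat g-(j/s)g_b\|^2\to0$ uniformly in $b$.*

On each step, kNN therefore matches the best averaging imputer, including the constant.

**Heavy experts.** Call the last $G=\lceil1/p\rceil$ experts heavy and the others light. An input independently draws a uniform heavy expert $h$, a uniform sign $\mu_h=\xi$, and a uniform set of $s-1$ light experts. The active light blocks $(\pi_\ell,\pi_\ell\mu_\ell)$ are independent and uniform on
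$$Q=\Big[\frac1{4s},\frac1{2s}\Big]\times\Big[-\frac1{4s},\frac1{4s}\Big].$$
Expert $h$ receives the remaining gate mass, which is at least $1/2$. The residual $g=\pi_h\xi$ is a common gain error on the heavy experts. This problem lies in $\mathcal P(p)$ and has $\|g\|^2\ge1/4$.

**Proposition 5 (An error that imputation misses).** *There is $C_0=C_0(s)$ such that, for $p\ge C_0/K$, the standardized kNN imputer satisfies*
$$\mathcal R\ge\|g\|^2-C\Big\{\Big(\frac nN\Big)^{1/s}+\frac{K^{s-1}}n\Big\}.$$

For $p=1$ there is a single always-active expert, as in shared-expert architectures (Dai et al., 2024), and exactly one coefficient is wrong. Even so, the correction removes at most a vanishing fraction of the error throughout $K^{s-1}\ll n\ll K^{2s-2}$.

Standardization stretches each light coordinate by about $\sqrt K$ relative to the shared expert. The shared expert affects the neighbor search only after the route is matched and $2(s-1)$ light coordinates are matched to precision $K^{-1/2}$. Each of these two requirements costs a factor $K^{s-1}$.

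**Finite pools.** Give labeled residuals weight 1, and give kNN-imputed residuals at $n_u$ independent unlabeled inputs weight $w_u\in[0,1]$. Let $\hat g_{\rm pool}$ be the weighted ridge fit on $Z$, with a free intercept and a fixed unnormalized penalty $\lambda$. Put $W=n+w_un_u$ and $\tau_u=w_un_u/W$.

**Proposition 6 (Transfer to the weighted ridge fit).** *For either teacher above, if $W/(K\log K)\to\infty$, then*
$$\|\hat g_{\rm pool}-(1-\tau_u)g-\tau_u\hat g\|\to0\quad\text{in probability}.$$

The finite-pool fit thus inherits the fraction $\tau_u$ of the imputation error. The default synthetic setting of Anonymous (2027) has $\tau_u\approx0.98$. Taking $w_u=0$ shows that $n\gg K\log K$ labels suffice on the same teachers without imputation.

## 6 Discussion and Conclusion

The number of fitted coefficients does not determine the label cost of an imputed correction. For sparse MoEs that cost is set by the routing width and the expert loads. Searching for neighbors in the unscaled, bounded readout removes the load penalty. Going below $K^s$ requires leaving label-blind averaging, for example by using signed weights or by letting $\tau_u$ vanish.

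These results concern growing $K$ at fixed $s$, so they are compatible with the gains reported for small teachers. The exponents of $K$ are sharp. We have not optimized the constants or the outer powers $1/(4s+1)$ and $1/(s+1)$. Label-dependent tuning is not covered, and we do not know whether Assumption 2 can be removed for even $s\ge4$.

## Appendix A: Proofs

Write $\bar r=\sum_i a_i\,g(X_i)$. Conditioning on the covariates gives
$$\mathcal R=\mathbb E\|\Pi\bar r-g\|^2+\sigma^2V,\qquad V=\mathbb E\sum_{i=1}^n\|\Pi a_i\|^2.\tag{1}$$
We write $|\cdot|$ for Euclidean length. We also use the following consequence of Cauchy–Schwarz: a variable $U$ that is nonzero with probability at most $1/2$ has $\operatorname{Var}U\ge\mathbb EU^2/2$.

### A.1 A Cone Lemma for Block-Sparse Vectors

Set $t(0)=0$, and $t(u)=\lfloor u/2\rfloor+1$ for $u\ge1$.

**Lemma 7 (Sparse cone lemma).** *Let $T$ be a set of at most $2s$ experts, and let $0\le u\le s$. Let $w_1,\dots,w_m$ be nonzero vectors, each with at most $u$ nonzero blocks outside $T$. Call $j$ exposed if at most $k$ indices $j'\ne j$ satisfy $|w_{j'}-w_j|<|w_j|$. Then at most $C_s(k+1)K^{t(u)}$ indices are exposed.*

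*Proof.* Assign an independent uniform sign to every coordinate outside $T$. Call a vector compatible if each of its nonzero coordinates outside $T$ has the assigned sign. This has probability at least $4^{-u}$. We can therefore fix signs for which at least a $4^{-u}$ fraction of the exposed vectors are compatible.

Split each unit vector $w_j/|w_j|$ into a head and a tail. The head consists of the blocks in $T$ and the $t(u)$ longest blocks outside $T$, with ties resolved by index. The tail is zero if $u=0$. Otherwise its squared length is at most
$$\frac{u-t(u)}u\le\frac12-\frac1{2s}.$$

There are at most $K^{t(u)}$ possible sets of head blocks, each spanning at most $6s$ coordinates. For each set, partition the unit ball of its span into $C_s$ cells of squared diameter less than $1/s$. Classify the compatible exposed vectors by head set and cell.

Within a class, two tails have nonnegative inner product, by compatibility. The squared distance between the two unit vectors is therefore less than
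$$\frac1s+2\Big(\frac12-\frac1{2s}\Big)=1.$$
Thus $2\langle w,w'\rangle>|w||w'|$ for $w,w'$ in one class. If $|w'|\le|w|$, then
$$|w-w'|^2<|w|^2+|w'|^2-|w||w'|\le|w|^2.$$
The longest vector of a class is exposed, so the class has at most $k+1$ members. Multiplying by the number of classes and by $4^u$ proves the claim. ∎

The spokes in Appendix A.3, with their center subtracted, show that the exponent $t(u)$ is sharp.

### A.2 Projected Noise

**Lemma 8 (Noise in a localized subspace).** *Let $T_0$ contain at most $s$ experts, and let $A$ be a measurable set on which $|S(x)\setminus T_0|\le u\le s$. Let $\mathcal H\subset L^2(P_X)$ be a $d$-dimensional space of functions vanishing off $A$. For standardized or unscaled kNN with uniform weights,*
$$\mathbb E\sum_i\|\Pi_{\mathcal H}a_i\|^2\le C_s\,d\,K^{t(u)}/n.$$
*For inverse-distance weights, the bound is multiplied by $k^2$.*

*Proof.* Let $\Lambda$ be the sum of the squares of an orthonormal basis of $\mathcal H$, so $\mathbb E\Lambda(X)=d$. Cauchy–Schwarz, applied to each basis function, gives
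$$\|\Pi_{\mathcal H}a_i\|^2\le\langle a_i,1_A\rangle\langle a_i,\Lambda\rangle.\tag{2}$$
An inverse-distance weight is at most $k$ times the uniform weight. It therefore suffices to bound the right side for uniform weights.

Add independent inputs $X_{n+1},X_{n+2}$. For distinct $i,j\le n+2$, let $I_{ji}$ be the probability, over tie-breaking, that $i$ is among the $k+1$ nearest neighbors of $j$ among the other $n+1$ points. Set $I_{jj}=0$. Then $\sum_iI_{ji}=k+1$. We claim that, for each $i$,
$$\sum_jI_{ji}1_A(X_j)\le C_s(k+1)K^{t(u)}.\tag{3}$$

If $M\ge1$ other points have the same readout as $i$, each has $I_{ji}\le(k+1)/M$. Together they contribute at most $k+1$. For the remaining $j$ with $X_j\in A$, let $w_j$ be the readout of $j$ minus that of $i$, and take $T=T_0\cup S(X_i)$. If $I_{ji}>0$, then $j$ is exposed. Lemma 7 now gives (3).

Adding one competitor raises a rank by at most one. Hence $a_i(X_j)\le I_{ji}/k$ for $i\le n<j$. The expected sum of (2) over $i\le n$ is thus at most $k^{-2}\mathbb E\,\Xi_{n+1,n+2}$, where
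$$\Xi_{jj'}=\sum_iI_{ji}1_A(X_j)\,I_{j'i}\Lambda(X_{j'}).$$
By exchangeability, $\mathbb E\,\Xi_{jj'}$ is the same for all $j\ne j'$. By (3) and the row sums,
$$\sum_{j\ne j'}\Xi_{jj'}\le C_s(k+1)^2K^{t(u)}\sum_{j'}\Lambda(X_{j'}).$$
Take expectations and divide by $k^2(n+2)(n+1)$. ∎

For a route $S$, let $A_S=\{x:S(x)=S\}$. The spaces $\{f1_{A_S}:f\in\mathcal H_\phi\}$ are mutually orthogonal, have dimension at most $2s$, and have a sum containing $\mathcal H_\phi$. There are at most $K^s$ routes. Lemma 8 with $T_0=S$ and $u=0$ therefore gives, for every teacher,
$$V\le CK^s/n,\tag{4}$$
with $C=C_s$ for uniform weights.

*Proof of Theorem 3(a).* Here $\mathcal R=\sigma^2V$. Since $a_i\le1/k$ and $\sum_i a_i=1$, we have $V\le1/k$.

For $f=\sum_\ell f_\ell$ with $f_\ell\in\mathcal H_\ell$, Assumption 2 gives
$$\langle a_i,f\rangle=\sum_\ell\langle\Pi_{\mathcal H_\ell}a_i,f_\ell\rangle\le\kappa^{-1/2}\|f\|\Big(\sum_\ell\|\Pi_{\mathcal H_\ell}a_i\|^2\Big)^{1/2}.$$
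Hence $\|\Pi a_i\|^2\le\kappa^{-1}\sum_\ell\|\Pi_{\mathcal H_\ell}a_i\|^2$. Apply Lemma 8 to each $\mathcal H_\ell$, with $A=\{\pi_\ell>0\}$, $T_0=\{\ell\}$, and $u=s-1$. Since $t(s-1)=\lceil s/2\rceil$, summing over $\ell$ gives the bound.

For $s=2$, use (4) instead. For odd $s$, apply Lemma 8 directly to $\mathcal H_\phi$, with $T_0=\emptyset$, $u=s$, and $d\le2K$; here $t(s)=\lceil s/2\rceil$. For inverse-distance weights, use $V\le1$ and the last statement of Lemma 8. ∎

### A.3 A Teacher with Maximal Hubs

*Proof of Theorem 3(b).* Put $u=s-1$ and $t=t(u)=\lceil s/2\rceil$. Let $k'=k$ for uniform weights and $k'=1$ for inverse-distance weights. By Bertrand's postulate, choose a prime $q\in[K/(66s),K/(33s)]$. For large $K$, we have $q>u$ and $k'q^t\ge32k$.

**Construction.** There are $uq$ *code experts*, indexed by $\{1,\dots,u\}\times\mathbb F_q$. Expert $K$ is a *sink*. The remaining $H=K-1-uq$ are *hub experts*. Note that $H>32uq$ and $H\ge K/2$. Put
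$$m=\min\Big\{\frac15,\ \frac{k'Hq^t}{8n}\Big\}.$$

Assign an angle $\theta_\omega$ to each polynomial $\omega$ over $\mathbb F_q$ of degree less than $t$. For even $s$, take $\theta_\omega=45^\circ$. For odd $s$, let the coefficient of degree $t-1$ select bijectively among $q$ equally spaced angles from $30^\circ$ to $60^\circ$.

Fix a small $\gamma\in(0,1/(2s))$. A code expert *active at angle $\theta$* has block $\gamma(\cos\theta,\sin\theta)$, so its output is $\tan\theta\le\sqrt3$. The inputs are listed below. Mass is uniform within each row, and the active hub expert $h$ takes all gate mass not given to code experts.

| Input | Output of hub or sink | Active code experts | Total mass |
|---|---|---|---|
| Center $c_h$ | $\mu_h=1$ | none | $4kH/n$ |
| Spoke $(h,\omega)$ | $\mu_h=1$ | $(i,\omega(i))$ for $1\le i\le u$, at angle $\theta_\omega$ | $m$ |
| Anchor $h$ | $\mu_h=-1$ | none | $m$ |
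| Probe $(h,\ell,\theta)$ | $\mu_h=-1$ | $\ell$, at angle $\theta\in\{30^\circ,60^\circ\}$ | $m$ |
| Sink, with $\pi_K=1$ | $\mu_K=\pm1$ | none | the rest |

Our choices give $4kH/n\le m\le1/5$, so this is a probability distribution.

**Geometry.** For odd $s$ we have $t\ge2$, so the degree-$(t-1)$ coefficient of a uniform $\omega$ is independent of $\omega(i)$. For either parity, all code experts therefore have the same angle distribution, and it is symmetric about $45^\circ$. All code coordinates thus have the same variance, which is at least $\gamma^2m/(8q)$. After standardization, active code blocks have a common length $\varrho$, independent of $\gamma$, with $\varrho^2\le8q/m$.

Let $\gamma\to0$. The hub standard deviations have positive limits, and the squared distances from a spoke $(h,\omega)$ converge as follows.

- To $c_h$, the limit is $u\varrho^2$.
- To another spoke $(h,\omega')$, the limit is $2\varrho^2\{u-J\cos(\theta_\omega-\theta_{\omega'})\}$, where $J$ counts the evaluation points at which the polynomials agree. We have $J\le t-1\le u/2$. If $J=u/2$, then $s$ is odd and $\omega-\omega'$ has degree exactly $t-1$, so the angles differ. In all cases the limit exceeds $u\varrho^2$.
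- At every other input, $\pi_h\mu_h\le0$. This coordinate tends to 1 at the spoke and has variance at most $4m/H$. The limit is at least $H/(4m)>8uq/m\ge u\varrho^2$.

There are finitely many inputs. We may therefore fix $\gamma>0$ such that each spoke's center is its unique nearest input other than itself.

**Noise.** Let $M_h$ and $M_x$ count the labels at $c_h$ and at one of its spokes $x$. Then $\mathbb EM_h=4k$ and $\mathbb EM_x\le k'/8$. The inequalities of Chebyshev and Markov give
$$\mathbb P(M_h\ge k,\ M_x<k'/2)\ge1-\tfrac49-\tfrac14>\tfrac14.$$
On this event, labels at $c_h$ receive at least half the imputation weight at $x$.

The function $\psi_h=\pi_h(1+\mu_h)/2$ belongs to $\mathcal H_\phi$. It lies in $[1/2,1]$ on $c_h$ and its spokes, and it vanishes elsewhere. Consequently
$$\|\psi_h\|^2\le\frac{2m}H,\qquad \mathbb E\sum_{i:X_i=c_h}\langle a_i,\psi_h\rangle\ge\frac m{16H}.$$
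Use $\|\Pi a_i\|^2\ge\langle a_i,\psi_h\rangle^2/\|\psi_h\|^2$, and then Cauchy–Schwarz jointly over $i$ and the sample. This gives
$$V\ge H\cdot\frac{(m/16H)^2}{4k\cdot 2m/H}=\frac m{2048k}.$$
Since $Hq^t\ge c_sK^{t+1}$, this is the claimed bound.

**Conditioning.** Let $f=\sum_\ell f_\ell$ with $f_\ell\in\mathcal H_\ell$. For a hub expert, write $f_h=\pi_h\alpha_h^\pm$ where $\mu_h=\pm1$. For a code expert active at angle $\theta$, write $f_\ell=\langle b_\ell,(\cos\theta,\sin\theta)\rangle$ with $b_\ell\in\mathbb R^2$. Let $A_\pm$ be the average of $(\alpha_h^\pm)^2$ over hub experts, and let $B$ be the average of $|b_\ell|^2$ over code experts.

The sink gives $\|f_K\|^2\le\|f\|^2$, and the anchors give $mA_-\le\|f\|^2$. The second-moment matrix of the two probe directions has least eigenvalue $(1-\cos30^\circ)/2\ge1/15$. The probes and the spokes therefore give, respectively,
$$\frac{mB}{15}\le2\|f\|^2+2mA_-,\qquad \frac{mA_+}4\le2\|f\|^2+2u^2mB.$$
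Hence $mB\le60\|f\|^2$ and $mA_+\le(8+480u^2)\|f\|^2$. Finally,
$$\sum_\ell\|f_\ell\|^2\le\|f_K\|^2+m(2A_++2A_-+sB)\le1000s^2\|f\|^2.\qquad∎$$

### A.4 Imputation Bias

Under Assumption 1, $|g|\le2$ and $\|\Pi\bar r-g\|\le\|\bar r-g\|$. The residual is affine in $\phi$ with coefficients at most 2 in absolute value, and two readouts differ in at most $4s$ coordinates. Hence
$$|g(x)-g(y)|\le4\sqrt s\,|\phi(x)-\phi(y)|.\tag{5}$$

We also use an occupancy bound. For any $M$ fixed disjoint cells,
$$\mathbb P(X\text{ lies in a cell with fewer than }k\text{ labels})\le kM/(n+1).\tag{6}$$
Indeed, among $n+1$ exchangeable points, at most $k$ per cell have fewer than $k$ companions in that cell.

*Proof of the upper bound in Theorem 1.* The risk is at most 17, so assume $n\ge N$. Fix $\delta\in(0,1]$. Call $x$ *typical* if the following hold:

1. $p_\ell\ge\delta/K$ for all $\ell\in S(x)$, and $p_K\ge\delta$ if $K\in S(x)$.
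2. For all $\ell\in S(x)$, each coordinate of $Z(x)$ in block $\ell$ is within $(\delta p_\ell)^{-1/2}$ of its mean.

By a union bound and Chebyshev's inequality, $X$ is atypical with probability at most $(2+2s)\delta$.

For a route $S$, let $p_S=\max_{\ell\in S}p_\ell$. Divide the typical inputs with route $S$ into cells by cutting each active coordinate of $Z$ into intervals of length $\delta/\sqrt{p_S}$. A coordinate of block $\ell$ needs at most $3\delta^{-3/2}\sqrt{p_S/p_\ell}$ intervals. The number of cells for this route is thus at most
$$C\delta^{-3s}\prod_{\ell\in S}\frac{p_S}{p_\ell}\le C\delta^{-4s}(Kp_S)^{|S|-1}.$$

To sum over routes of size $j\ge2$, first choose an expert of largest load. This gives
$$\sum_{|S|=j}(Kp_S)^{j-1}\le K^{2j-2}\sum_\ell p_\ell^{j-1}\le sK^{2j-2}p^{j-2}\le sN,$$
where the last step uses $K^2p\ge1$. Routes of size one contribute $K\le N$. There are therefore $M\le C\delta^{-4s}N$ cells in total.

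Suppose $x$ is typical, has route $S$, and lies in a cell with at least $k$ labels. Every selected neighbor $y$ then satisfies
$$|Z(x)-Z(y)|\le\sqrt{2s}\,\delta/\sqrt{p_S}.$$
A coordinate of $\phi$ in block $\ell$ has standard deviation at most $\sqrt{p_\ell}\le1$. There are two cases.

- If $K\in S$, then $p_S\ge\delta$. Hence $|\phi(x)-\phi(y)|\le\sqrt{2s\delta}$, and (5) gives $|g(x)-g(y)|^2\le C\delta$.
- If $K\notin S$, each coordinate of $\phi$ in a block of $S$ differs by at most $\sqrt{2s}\,\delta$. Gates sum to one, so $\sum_{\ell\notin S}\pi_\ell(y)\le C\delta$. Assumption 1 gives $|g(x)-g(y)|\le C\delta$.

Combine these estimates with (1), (4), (6), and $K^s\le N$ to obtain
$$\mathcal R\le C(\delta+\delta^{-4s}N/n).$$
Take $\delta=(N/n)^{1/(4s+1)}$. ∎

*Proof of Theorem 2(b).* Assume $n\ge K^s$. On each route, cut the active coordinates of $\phi$ into intervals of length $\delta\le1$. This gives at most $CK^s\delta^{-2s}$ cells, each of diameter at most $\sqrt{2s}\,\delta$. Equations (1) and (4)–(6) yield $\mathcal R\le C(\delta^2+\delta^{-2s}K^s/n)$. Take $\delta=(K^s/n)^{1/(2s+2)}$. ∎

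### A.5 Uniform Routing

*Proof of Proposition 4(a).* Draw $b$ uniformly. The weights are independent of $b$, and
$$\mathbb E_b[g_b(x)g_b(y)]\le s^{-2}|S(x)\cap S(y)|.$$
Two independent routes share more than $j$ experts with probability at most $\binom s{j+1}(s/K)^{j+1}\le(s^2/K)^{j+1}$. The weights are convex, and $\langle\hat g,g_b\rangle=\langle\hat r,g_b\rangle$. Therefore
$$\mathbb E_b\mathbb E\langle\hat g,g_b\rangle\le s^{-2}\,\mathbb E\max_i|S(X)\cap S(X_i)|\le\frac1s\Big\{\frac js+n\Big(\frac{s^2}K\Big)^{j+1}\Big\}.$$
Fix a $b$ for which $\mathbb E\langle\hat g,g_b\rangle$ is at most its average. The claim follows from $\sqrt{\mathcal R}\,\|g_b\|\ge\mathbb E\langle g_b-\hat g,g_b\rangle$ and $\|g_b\|^2=1/s$. ∎

Taking $j=s-1$ proves Theorem 2(a).

*Proof of Proposition 4(b).* Fix a query $x$ with $K\notin S(x)$; the other queries have total probability $s/K$. A *match* between $x$ and $y$ is a common active expert with the same output sign.

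A nonzero standardized product coordinate has square $K/s$, and a nonzero standardized gate coordinate has square $(K/s)/(1-s/K)$. If $y$ has $J$ matches, then uniformly in $y$,
$$\frac sK|Z(x)-Z(y)|^2=4(s-J)-1\{K\in S(y)\}+O(1/K).$$
For large $K$, a point with more matches is therefore strictly closer.

Call $y$ *regular* if it avoids expert $K$ and shares exactly $j$ experts with $x$, all of them matches. Regular points are exactly equidistant from $x$. The number $M$ of regular labeled points is binomial with mean of order $n/K^j$, so $M\to\infty$ in probability.

An irregular point with at least $j$ matches uses at least $j+1$ experts of $S(x)\cup\{K\}$. The probability that any labeled point does so is $O(n/K^{j+1})\to0$. With probability tending to one, $\hat r(x)$ is thus the mean residual of the $M$ regular points.

Condition on the set of regular indices and on all other labeled inputs. The regular residuals are then i.i.d. with variance at most 2. Their mean is $(j/s)g_b(x)$, because the matched set is a uniform $j$-subset of $S(x)$ and the other signs are symmetric. On the exceptional event, which depends only on covariates, the conditional squared error is bounded by a constant.

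It follows that $\mathbb E\|\hat r-(j/s)g_b\|^2\to0$ uniformly in $b$. Applying $\Pi$ finishes the proof. ∎

### A.6 Heavy Experts

*Proof of Proposition 5.* Put $u=s-1$ and $\eta=(n/N)^{1/s}$. We may assume $n>k$ and $\eta\le1/2$, since otherwise the claim is trivial for large $C$. Because $\mathcal R\ge\|g\|^2-2\mathbb E\langle\hat g,g\rangle$, it suffices to bound
$$\mathbb E\langle\hat g,g\rangle=n\,\mathbb E[a_1(X)g(X_1)g(X)].\tag{7}$$

**Distances.** Condition on the query $X=x$, with heavy expert $h$ and sign $\xi$. Let $D_i$ be the squared standardized distance from $x$ to $X_i$ in the light coordinates only.

Every heavy coordinate of $\phi$ has variance at least $1/(8G)$. This includes $G=1$, where the only heavy coordinate is $\pi_K\xi$. The unscaled heavy coordinates contribute at most 5 to a squared distance. With $\Delta=40G$, we get
$$D_i\le|Z(x)-Z(X_i)|^2\le D_i+\Delta.\tag{8}$$

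Every light coordinate has variance between $c_s/K$ and $C_s/K$. So there is $v_0=c_0K$, with $c_0=c_0(s)>0$, such that $D_i>v_0$ whenever the light routes differ. Since $G\le2/p$, a large enough $C_0$ ensures $\Delta\le v_0/2$.

Let $F(v)=\mathbb P(D_i\le v)$. It is continuous because, on each route, $D_i$ is a nonconstant polynomial in continuously distributed blocks. For $v\le v_0$, $F(v)$ equals $\binom{K-G}u^{-1}$ times the fraction of $Q^u$ inside an ellipsoid. This ellipsoid is centered in $Q^u$ and has $2u$ semi-axes, each proportional to $\sqrt v$ and of order $\sqrt{v/K}$. Hence
$$F(v)\le CK^{-2u}v^u,\qquad F(v_0/2)\ge cK^{-u},\qquad F(av)\le a^uF(v)\quad(a\ge1,\ av\le v_0).\tag{9}$$
For the last inequality, contract toward the center by $a^{-1/2}$ and use the convexity of $Q^u$.

**Distant neighbors.** Let $v_*$ be the $k$-th smallest of $D_2,\dots,D_n$. Continuity of $F$ gives $\mathbb EF(v_*)=k/n$.

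Let $M$ count all labeled points with $D_i\le v_0/2$. If $v_*>v_0/2$, then $M\le k$. By exchangeability and $|g|\le1$, this event contributes to (7) at most
$$n\,\mathbb E[a_1(x)1\{M\le k\}]=\mathbb P(M\le k)\le\mathbb E\frac{k+1}{M+1}\le\frac{k+1}{nF(v_0/2)}\le\frac{CK^u}n.\tag{10}$$

**Flipping one sign.** Now suppose $v_*\le v_0/2$. Let $a^+$ and $a^-$ be the values of $a_1(x)$ when the heavy sign of $X_1$ is set to $\xi$ and to $-\xi$. That sign is independent of everything else, and flipping it negates $g(X_1)$. The remaining contribution to (7) is therefore at most
$$\tfrac n2\,\mathbb E\big[|a^+-a^-|\,1\{v_*\le v_0/2\}\big].$$

The flip changes the distance to $x$ only if $X_1$ uses heavy expert $h$. This has probability $1/G$, independently of $D_1$ and $v_*$. By (8), both weights vanish if $D_1>v_*+\Delta$. The other possibilities are covered by three cases.

1. $D_1\le\min\{\Delta/\eta,v_0\}$. By (9), this has probability at most $CK^{-2u}(G/\eta)^u$.
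2. $D_1>\Delta/\eta$ and $|D_1-v_*|\le\Delta$. Then $v_*/(1+\eta)\le D_1\le v_*/(1-\eta)\le v_0$. By the last inequality in (9), this has conditional probability at most $C\eta F(v_*)$.
3. $\Delta/\eta<D_1<v_*-\Delta$. By (8), point 1 is selected under both signs, together with the $k-1$ nearest other points. Its distance changes by a factor at most $1+\eta$, so $|a^+-a^-|\le\eta$ for either weighting. This case has conditional probability at most $F(v_*)$.

Use $|a^+-a^-|\le1$ in the first two cases, and add (10). This gives
$$\mathbb E\langle\hat g,g\rangle\le C\Big\{\frac{nG^{u-1}}{K^{2u}\eta^u}+\eta+\frac{K^u}n\Big\}.$$
Since $G\le2/p$, the first term is at most a constant times $(n/N)\eta^{-u}=\eta$. ∎

*Proof of the lower bound in Theorem 1.* Theorem 2(a) covers $n\le c_1K^s$, where $c_1=1/(2s^{2s+1})$. If $p<C_0/K$, then $N\le C_0^{s-2}K^s$, and nothing remains for small $c$. Otherwise, for $c_1K^s<n\le cN$, Proposition 5 gives
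$$\mathcal R\ge\frac14-C\Big(c^{1/s}+\frac1{c_1K}\Big)\ge\frac18$$
when $c$ is small and $K$ is large. ∎

### A.7 Weighted Ridge with a Finite Pool

*Proof of Proposition 6.* For both teachers, every $f=\sum_\ell\pi_\ell(\alpha_\ell+\beta_\ell\mu_\ell)$ satisfies
$$\sum_\ell(\alpha_\ell^2+\beta_\ell^2)\le C_sK\|f\|^2.\tag{11}$$
For uniform routing, direct expansion gives $\|f\|^2\ge\frac{K-s}{sK(K-1)}\sum_\ell(\alpha_\ell^2+\beta_\ell^2)$. For the heavy-expert teacher, condition on the route. The $2s$ active functions are linearly independent, and their joint law depends only on $s$. Hence $\|f\|^2\ge c_s\sum_\ell p_\ell(\alpha_\ell^2+\beta_\ell^2)$, and every load is at least $1/K$.

Let $e(x)\in\mathbb R^{2K}$ list an orthonormal basis of $\mathcal H_\phi$. By (11), $|e(x)|^2=\sup_{\|f\|=1}f(x)^2\le CK$. Also by (11), the ridge penalty of $f$ is at most
$$\lambda\sum_\ell p_\ell\{(\alpha_\ell-\alpha_K)^2+\beta_\ell^2\}\le C\lambda K\|f\|^2.$$
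In the basis $e$, the penalty matrix divided by $W$ thus tends to zero in operator norm.

We use the matrix Bernstein inequality (Tropp, 2012). For independent centered symmetric $d\times d$ matrices $U_i$ with $\|U_i\|_{\rm op}\le b$ and $\|\sum_i\mathbb EU_i^2\|_{\rm op}\le v$,
$$\mathbb P\Big(\Big\|\sum_iU_i\Big\|_{\rm op}\ge z\Big)\le2d\exp\Big(-\frac{z^2}{2v+2bz/3}\Big).$$
Apply it to the centered weighted Gram matrix of $e$, divided by $W$. Here $d=2K$ and $b,v\le CK/W$. The normalized penalized Gram matrix therefore converges in probability to the identity in operator norm.

The right side of the normalized normal equations is
$$\frac1W\sum_{i=1}^ne(X_i)R_i+\frac{w_u}W\sum_{j=1}^{n_u}e(X_j^u)\tilde r_j,$$
where $\tilde r_j$ is the realized imputed residual at the unlabeled input $X_j^u$. The mean of the first sum is the coefficient vector of $(1-\tau_u)g$. Given the labeled sample, the second sum has independent terms, and its mean is the coefficient vector of $\tau_u\hat g$.

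Since $\mathbb ER_i^2\le5$ and $\mathbb E\tilde r_j^2\le5$, each sum has expected squared deviation at most $CK/W\to0$ from the stated vector. Finally, $\mathbb E\|\hat g\|^2\le5$, so the right side is bounded in probability. Solving the normal equations proves the claim. ∎
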